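# Sharp projection bounds for sets of matrices, with a Kruskal–Katona theorem for Hausdorff dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Project all $q$ columns of a real $d\times q$ matrix onto one $m$-dimensional subspace. For all $d>m\ge1$ and $q\ge1$, we find the sharp bound on the Hausdorff dimension of the set of subspaces under which a Borel set of matrices has a small image. The bound comes from an extremal problem for triangle-free tripartite graphs. The proof combines the planar incidence theorem of Ren and Wang with a new matrix form of Mann's theorem. As an application, we find the least possible dimension of the family of $m$-subspaces contained in the members of a Borel family of $d$-subspaces of given dimension.

## 1 Introduction

When $q$ regression problems share their rows, the unknown is a $d\times q$ matrix $S$, and a block of $m$ exact equations returns $GS$. Two effects reduce what the block reveals. The rows may have been selected, so that their law is concentrated on a thin family. Also, a signal whose uncertainty lies in a few columns wastes the labels of the other columns, even when the rows are fresh and Gaussian.

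Our starting point is [1], which bounds the first effect for one column by comparing selected Gaussian rows with fresh ones. Here we determine the combined worst case exactly, at high precision and for rows independent of the signal. In this limit the question becomes an exceptional-set problem for projections.

Fix $1\le m<d$ and $q\ge1$, and put $k=d-m$. For $V$ in the Grassmannian $\mathrm{Gr}(d,m)$, let $\pi_V$ project every column orthogonally onto $V$. Write $\dim$ for Hausdorff dimension. For $a,z\in[0,1]$, let $\psi(a,z)=\min\{1,a+z\}$ if $az>0$, and $\psi(a,z)=0$ otherwise. For $0\le t\le mk$ and $0\le u\le kq$, define

$$
f(t,u)=\min\sum_{i,j}\max_l\psi(a_{il},z_{lj}),\tag{1}
$$

where $a\in[0,1]^{m\times k}$ and $z\in[0,1]^{k\times q}$ have entry sums at least $t$ and $u$. Set

$$
\Phi(s,t)=\min_{0\le u\le kq}\max\{s-u,\ f(t,u)\}.
$$

Since $\psi$ is lower semicontinuous, these minima are attained, and $f$ is nondecreasing and lower semicontinuous.

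**Theorem 1.1 (Projections of matrices).** Let $0\le s\le dq$ and $0<t\le mk$.

(a) If $E\subset\mathbb R^{d\times q}$ is Borel and $\dim E\ge s$, then
$$\mathcal H^t\{V:\dim\pi_VE<\Phi(s,t)\}=0.$$

(b) There are compact sets $E\subset\mathbb R^{d\times q}$ and $\mathcal V\subset\mathrm{Gr}(d,m)$ with $\dim E\ge s$ and $\dim\mathcal V\ge t$ such that $\dim\pi_VE\le\Phi(s,t)$ for every $V\in\mathcal V$.

Consequently, for $\kappa>0$ and with $\sup\emptyset=0$,
$$
\sup_{E\text{ Borel},\ \dim E\ge s}\dim\{V:\dim\pi_VE<\kappa\}=\sup\{t:\Phi(s,t)<\kappa\}.\tag{2}
$$

The function $f$ has a finite description. For $t,u>0$, write $t=t_0+\beta$ and $u=u_0+\sigma$, with integers $t_0,u_0$ and $\beta,\sigma\in(0,1]$. Let $F$ be the least number of nonzero entries in a product $az$ of zero-one matrices having at least $t_0+1$ and $u_0+1$ ones. Let $\chi=1$ if some minimizing product has an entry equal to $1$, and $\chi=0$ otherwise. Section 4 proves

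$$
f(t,u)=F-\chi\,(1-\beta-\sigma)_+.\tag{3}
$$

The ones of $a$, the ones of $z$ and the zeros of $az$ are the edges of a triangle-free tripartite graph. Computing $F$ is therefore a Turán problem.

### Exceptional projections and prior methods

For $q=1$, the almost-everywhere theorem is due to Marstrand and Mattila. Kaufman, Mattila and Falconer gave the classical exceptional-set bounds; see [4, 18] for references. Building on Orponen and Shmerkin [20], Ren and Wang [22] solved the planar problem. Gan [10] obtained further bounds in higher dimensions. Cholak, Csörnyei, Lutz, Lutz, Mayordomo and Stull [4] proved the sharp bound for $m\in\{1,d-1\}$ and conjectured it for all $m$. Their conjecture is the case $q=1$ of (2).

Gan [11] reduced the vector problems over prime fields to the plane. Csörnyei and Stull [8] and Nie [19] have extended the real incidence and Furstenberg estimates to hyperplanes.

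The reductions in [4, 8] rely on generic projection and slicing theorems, which fail for our maps when $q\ge2$. For example, the matrices supported on one column form a $d$-dimensional space. Every $\pi_V$ sends it to dimension $m<\min\{d,mq\}$. Thus the whole family $\{\pi_V\}$ lies in a proper Schubert cycle, which also separates it from the spread-out families studied in [7, 21]. Our proof uses no generic projection or slice.

Theorem 1.1 does not contain the comparison in [1]. That comparison allows dependence between the signal and the rows given a message, and its error is explicit in $d$. We assume independence and keep the dimensions fixed as the precision grows.

### Fresh rows and the application to shadows

Fresh Gaussian rows correspond to $t=mk$.

**Corollary 1.2 (Almost every projection).** Let $E\subset\mathbb R^{d\times q}$ be Borel, with $\dim E=dp+\xi$, where $p$ is an integer and $0\le\xi<d$. Then
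$$\dim\pi_VE\ge mp+\min\{\xi,m\}$$
for almost every $V$, and this bound is sharp.

For $\mathcal L\subset\mathrm{Gr}(n,d)$, the *shadow* $\partial_m\mathcal L$ is the set of $m$-subspaces contained in some member of $\mathcal L$.

**Theorem 1.3 (Shadows).** Let $1\le m<d<n$. Let $\mathcal L\subset\mathrm{Gr}(n,d)$ be nonempty and Borel, with $\dim\mathcal L=dp+\xi$ as above. Then
$$\dim\partial_m\mathcal L\ge m(d-m)+mp+\min\{\xi,m\}.$$
For each possible value of $\dim\mathcal L$, some compact family attains equality.

This is an analogue of the Kruskal–Katona theorem, and of its vector-space version by Chowdhury and Patkós [5]. The case $m=1$ is the projective form of Gan's theorem on unions of planes [12], which extends Zahl's theorem for lines [23].

### How the proof works

Section 2 assigns to each matrix entry an information density at each level of precision. Section 3 shows that row information at level $\alpha$ and unrevealed signal information at level $\zeta$ force label information at level $\alpha+\zeta$. Independence makes this hold for almost every pair of levels at once.

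Section 4 solves the resulting additive problem. The hypotheses control only the sum of the densities over all entries, and a single entry may behave arbitrarily. We move mass between rows until the entries have a rigid shape, cutting the range of levels whenever the hypothesis becomes tight. Section 5 deduces Theorem 1.1, and Section 6 evaluates the bound in special cases.

Several devices are borrowed. Conditioning one row at a time and choosing an extremal radius were suggested by [1, Sections 4 and 6]. The pointwise bookkeeping imitates the complexity method of Lutz and Stull [16], and the short windows follow Hochman and Shmerkin [13]. Two-parameter rescaling of incidences appears in [6]. The exchange in Section 4 is modeled on Dyson's transform [9], and the examples on Kaufman's [15].

## 2 Information exponents and their densities

Let $A\in\mathbb R^{m\times k}$ and $S\in\mathbb R^{d\times q}$ be independent bounded random matrices. Write $S^0$ for the first $m$ rows of $S$ and $Z$ for the others. The labels are
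$$Y=(I\mid A)S=S^0+AZ.$$

Logarithms have base two, and $\lfloor x\rfloor_n=2^{-n}\lfloor2^nx\rfloor$. For finitely valued $X$ and $C$, let $\imath(X\mid C)$ be $-\log\Pr(X=x\mid C=c)$, evaluated at the sampled values. If $Q\ge0$ and $\sum_xQ(x\mid c)\le1$, then
$$
\Pr\{\imath(X\mid C)>-\log Q(X\mid C)+\lambda\}\le2^{-\lambda}.\tag{4}
$$
This follows by summing over the $x$ with $\Pr(x\mid c)<2^{-\lambda}Q(x\mid c)$.

### 2.1 Exponents at a typical sample

A *term* is a sequence of real random variables indexed by $r\ge1$. Its $r$th member is built from the entries of $A$ and $S$ by at most $M$ operations, where $M$ does not depend on $r$. The allowed operations are sums, differences, products, multiplication by $2^n$ with $|n|\le Mr$, and rounding $\lfloor\cdot\rfloor_n$ with $0\le n\le Mr$.

A *variable* is a finite tuple of terms that each end with a rounding. For fixed $M$ and tuple length, only $r^{O(1)}$ random variables arise at index $r$, each with $2^{O(r)}$ values. For $0\le\rho\le1$, we call $[x]_\rho=\lfloor x\rfloor_{\lfloor\rho r\rfloor}$ the term $x$ *at level* $\rho$.

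Fix a sample and a nonprincipal ultrafilter on the indices $r$. Along that ultrafilter put
$$h(X\mid C)=\lim \imath(X\mid C)/r.$$

**Lemma 2.1.** For almost every sample and every such ultrafilter, the following hold for all variables.

1. $h$ is finite and nonnegative, and obeys the chain rule.
2. $h(X\mid C,C')\le h(X\mid C)$.
3. If each value of $C$ leaves $O(2^{\kappa r})$ possible values of $X$, then $h(X\mid C)\le\kappa$.
4. $h([A]_1,[S]_1)=h([A]_1)+h([S]_1)$.

*Proof.* Nonnegativity, the chain rule and item 4 hold exactly for $\imath$. For items 2 and 3, use (4) with $\lambda=\sqrt r$. Take $Q$ to be the law of $X$ given $C$, or the uniform law on its possible values. A union bound and Borel–Cantelli handle all variables of a given complexity, and there are countably many complexities. Item 3 gives finiteness. ∎

Hence $I(X;X'\mid C)=h(X\mid C)-h(X\mid X',C)$ obeys the usual Shannon inequalities. We say that $C$ *determines* $X$ if $h(X\mid C)=0$. This holds whenever $C$ leaves boundedly many values of $X$.

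### 2.2 A density for each entry

**Lemma 2.2 (Densities).** Let $X=(X_1,\dots,X_n)$ be an ordered tuple of bounded terms, and let $C$ be a variable. There are measurable functions $x_e:[0,1]\to[0,1]$ such that
$$
h([X]_{\alpha'}\mid[X]_\alpha,C)=\int_\alpha^{\alpha'}\sum_ex_e\qquad(\alpha\le\alpha').\tag{5}
$$
Almost every $\alpha$ is *regular* in the following sense. As $\Delta\downarrow0$, uniformly in $0\le\rho\le\Delta$,
$$
h([X_e]_{\alpha+\rho}\mid[X_{<e}]_{\alpha+\Delta},[X]_\alpha,C)\ge x_e(\alpha)\rho-o(\Delta),\tag{6}
$$
with equality up to $o(\Delta)$ when $\rho=\Delta$.

*Proof.* Put $g_e(\alpha,\alpha')=h([X_{\le e}]_{\alpha'}\mid[X]_\alpha,C)$ and $g_0=0$. By Lemma 2.1, $g_e$ is superadditive over adjacent intervals, $g_n$ is additive, and $0\le g_e-g_{e-1}\le\alpha'-\alpha$.

Let $G_e(\alpha,\alpha')$ be the infimum of $\sum g_e$ over finite partitions of $[\alpha,\alpha']$. Refinement decreases these sums. Hence $G_e$ is additive and $0\le G_e-G_{e-1}\le\alpha'-\alpha$. Let $x_e$ be the density of $G_e-G_{e-1}$. Since $G_n=g_n$, this gives (5).

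The defect $g_e-G_e$ is nonnegative and superadditive. We claim that its value on $[\alpha,\alpha+\Delta]$ is $o(\Delta)$ for almost every $\alpha$. Fix $\varepsilon,\eta>0$, and choose a partition of $[0,1]$ with total defect below $\varepsilon\eta$. Consider the points $\alpha$ where the defect exceeds $\varepsilon\Delta$ for arbitrarily small $\Delta$. Vitali's theorem covers almost all of them by disjoint intervals of this kind, each inside one cell of the partition. By superadditivity, these intervals have total length at most $\eta$. This proves the claim.

By the chain rule and monotonicity, the left side of (6) is at least
$$g_e(\alpha,\alpha+\rho)+g_{e-1}(\alpha+\rho,\alpha+\Delta)-g_{e-1}(\alpha,\alpha+\Delta),$$
with equality when $\rho=\Delta$. By the claim, this expression is $\int_\alpha^{\alpha+\rho}x_e+o(\Delta)$. Lebesgue differentiation finishes the proof. ∎

## 3 Two input levels force information at their sum

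### 3.1 The planar estimate

Let $\delta=2^{-R}$. A nonempty finite set $\mathcal P$ of dyadic $\delta$-squares is a *$(\delta,c,K)$-set* if every ball of radius $\varrho\in[\delta,1]$ meets at most $K\varrho^c|\mathcal P|$ of them. A dyadic *tube* is the union of the lines $y=\theta x+w$ with $(\theta,w)$ in one dyadic $\delta$-square and $|\theta|\le1$. We identify the tube with that square. Put $\varphi(c,b)=\min\{c,(c+b)/2,1\}$.

**Theorem 3.1 (Ren–Wang [22, Theorem 4.1]).** Given $b\in(0,1]$, $c\in(0,2]$ and $\varepsilon>0$, there is $\eta_0>0$ such that the following holds for small $\delta$. Let $\mathcal P$ be a $(\delta,c,\delta^{-\eta_0})$-set in $[0,1)^2$. For each $p\in\mathcal P$, take a $(\delta,b,\delta^{-\eta_0})$-set of $N$ tubes meeting $p$. Then at least $\delta^{-\varphi(c,b)+\varepsilon}N$ distinct tubes occur.

In the next two lemmas, $x,\theta,w$ are terms such that $x$, $\theta$, $w$ and $\theta x+w$ take values in $[0,1)$. We write
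$$P_\rho=[(x,\theta x+w)]_\rho,\qquad\Lambda_\rho=[(\theta,w)]_\rho.$$
The variable $C$ is arbitrary, and $0<\Delta\le1$. The first proof discards one further null set of samples.

**Lemma 3.2.** Given $b,c,\varepsilon$ as above, there is $\eta>0$ with the following property. If
$$h(P_\rho\mid C)\ge c\rho-\eta\Delta,\qquad h([\theta]_\rho\mid P_\Delta,C)\ge b\rho-\eta\Delta$$
for all $\rho\le\Delta$, then $I(P_\Delta;\Lambda_\Delta\mid C)\ge(\varphi(c,b)-2\varepsilon)\Delta$.

*Proof.* By approximation from below, it suffices to treat rational $b,c,\varepsilon$. Take $\eta<\min\{\eta_0/5,\varepsilon/2,1/2\}$.

Consider any random point and line of the above form. Let $p_n$ and $\lambda_n$ be their roundings to $n$ binary digits. Let $\mathcal E$ be the event that
$$\imath(p_n)\ge cn-2\eta R,\qquad\imath(\lfloor\theta\rfloor_n\mid p_R)\ge bn-2\eta R\qquad(n\le R),$$
while $\imath(\lambda_R)-\imath(\lambda_R\mid p_R)\le(\varphi-2\varepsilon)R$. We claim that $\Pr(\mathcal E)<2^{-\eta R}$ for large $R$, uniformly in the law.

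Suppose not. The pairs $(p,\lambda)$ for which $\Pr(p)$ or $\Pr(\lambda\mid p)$ is below $2^{-3R}$ have total mass at most $2^{1-R}$. Sort the other pairs by the dyadic sizes of these two probabilities. This gives $\mathcal E'\subset\mathcal E$, of mass at least $\omega=2^{-2\eta R}$, on which $\Pr(p)\in(g_1/2,g_1]$ and $\Pr(\lambda\mid p)\in(g_2/2,g_2]$.

Let $\mathcal P=\{p:\Pr(\mathcal E'\mid p)\ge\omega/2\}$. Then $|\mathcal P|\ge\omega/(2g_1)$. For each $p\in\mathcal P$ we can choose $N=\lceil\omega/(2g_2)\rceil$ tubes $\lambda$ with $(p,\lambda)\in\mathcal E'$, and each of them meets $p$. A dyadic square of side $2^{-n}$ contains at most
$$(2/g_1)2^{-cn+2\eta R}\le4\cdot2^{4\eta R}2^{-cn}|\mathcal P|$$
members of $\mathcal P$. The same count, with exponent $b$, applies to the slopes of the tubes chosen at $p$. Thus Theorem 3.1 applies.

Every chosen tube has $\Pr(\lambda)\ge(g_2/2)2^{-(\varphi-2\varepsilon)R}$. So at most $4N2^{(\varphi-2\varepsilon+2\eta)R}$ distinct tubes occur. This contradicts Theorem 3.1 and proves the claim.

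Apply the claim conditionally on each value of $C$. By a union bound and Borel–Cantelli, almost every sample avoids $\mathcal E$ for all large $r$, all $\sqrt r\le R\le r$, and all terms and variables of a given complexity.

Now take $R=\lfloor\Delta r\rfloor$. Along the ultrafilter, the hypotheses of the lemma give the first two conditions of $\mathcal E$. Indeed, it is enough to check a finite grid of levels and use monotonicity in $n$. The third condition therefore fails, which is the conclusion. ∎

**Lemma 3.3 (Symmetric form).** Given $a,b\in(0,1]$ and $\varepsilon>0$, there is $\eta>0$ with the following property. If
$$h([x]_\rho\mid\Lambda_\Delta,C)\ge a\rho-\eta\Delta,\qquad h([\theta]_\rho\mid P_\Delta,C)\ge b\rho-\eta\Delta$$
for all $\rho\le\Delta$, then $I(P_\Delta;\Lambda_\Delta\mid C)\ge(\psi(a,b)-\varepsilon)\Delta$.

*Proof.* Call $\kappa\in[0,1]$ valid if the statement holds for every $\varepsilon$ with $\kappa$ in place of $\psi(a,b)$. Zero is valid and the valid numbers form a closed set. Let $\kappa$ be the largest.

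Fix $\eta_1>0$. The hypotheses pass to any window of length $\rho\in[\eta_1\Delta/2,\Delta]$, with $2\eta/\eta_1$ in place of $\eta$. For small $\eta$, validity gives
$$h(P_\rho\mid C)=I(P_\rho;\Lambda_\rho\mid C)+h(P_\rho\mid\Lambda_\rho,C)\ge(\kappa+a)\rho-\eta_1\Delta.$$
For smaller $\rho$ this bound is trivial. By Lemma 3.2, $\varphi(\kappa+a,b)$ is valid. Hence $\kappa\ge\varphi(\kappa+a,b)$, which forces $\kappa\ge\min\{1,a+b\}$. ∎

### 3.2 Isolating one product of entries

Write $O=([A]_1,[Y]_1)$ for the observation, and fix $\tau\in[0,1]$. Apply Lemma 2.2 three times, as follows.

| Matrix | Order of the entries | Conditioning | Densities |
|---|---|---|---|
| $A$ | increasing $i$, then increasing $l$ | none | $a_{il}$ |
| $Z$ | increasing $j$, then decreasing $l$ | $O$ | $z_{lj}$ |
| $Y$ | increasing $i$, then increasing $j$ | $[A]_1,[Z]_\tau$ | $y_{ij}$ |

**Proposition 3.4.** Let $\zeta\ge\tau$ and $\gamma=\alpha+\zeta<1$. If $\alpha$, $\zeta$ and $\gamma$ are regular for $A$, $Z$ and $Y$ respectively, then for all $i,l,j$,
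$$y_{ij}(\gamma)\ge\psi\big(a_{il}(\alpha),z_{lj}(\zeta)\big).$$

*Proof.* We may assume that both arguments of $\psi$ are positive. Let $0<\Delta\le1-\gamma$. Put $\tilde A=A-[A]_\alpha$ and $\tilde Z=Z-[Z]_\zeta$, and set
$$B=S^0+[A]_\alpha Z,\qquad B'=Y-\tilde A[Z]_\zeta=B+\tilde A\tilde Z.$$
A product of an entry of $\tilde A$ and an entry of $\tilde Z$ has size $O(2^{-\gamma r})$. It is determined at level $\gamma+\Delta$ by its factors at levels $\alpha+\Delta$ and $\zeta+\Delta$.

Let $D_A$ consist of $[A]_\alpha$ and the entries preceding $A_{il}$, at level $\alpha+\Delta$. Let $D_Z$ consist of $[Z]_\zeta$ and the entries preceding $Z_{lj}$, at level $\zeta+\Delta$. Define
$$C=\Big(D_A,\ D_Z,\ [B]_\gamma,\ ([B'_{i'j'}]_{\gamma+\Delta})_{i'<i,\ j'\le q},\ ([B_{ij'}]_{\gamma+\Delta})_{j'<j}\Big).$$
The opposite orders of the index $l$ let us split the $(i,j)$ equation in two:
$$
w=B_{ij}+\sum_{l'<l}\tilde A_{il'}\tilde Z_{l'j},\qquad
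v=w+\tilde A_{il}\tilde Z_{lj}=B'_{ij}-\sum_{l'>l}\tilde A_{il'}\tilde Z_{l'j}.
$$
Put $P=([A_{il}]_{\alpha+\Delta},[v]_{\gamma+\Delta})$ and $\Lambda=([Z_{lj}]_{\zeta+\Delta},[w]_{\gamma+\Delta})$. The displayed identities give three facts.

1. $([S]_1,D_A)$ determines $C$ and $\Lambda$. It gives $B$ directly, and it gives the earlier rows of $B'$ because $D_A$ contains the earlier rows of $A$.
2. $(O,D_Z)$ determines $C$ and $P$. It gives $B'$ directly, and it gives the earlier columns of $B$ because $D_Z$ contains the earlier columns of $Z$.
3. $(C,[A]_1)$ determines $[Z]_\tau$, $[Y]_\gamma$, and the entries preceding $Y_{ij}$ at level $\gamma+\Delta$. Together with $[Y_{ij}]_{\gamma+\Delta}$, it determines $P$.

Let $n=\lfloor\alpha r\rfloor+\lfloor\zeta r\rfloor$. We apply Lemma 3.3 with abscissa, slope and intercept
$$2^{\lfloor\alpha r\rfloor}\tilde A_{il},\qquad2^{\lfloor\zeta r\rfloor-1}\tilde Z_{lj},\qquad2^{n-1}(w-\lfloor w\rfloor_n).$$
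The ordinate is $2^{n-1}(v-\lfloor w\rfloor_n)\in[0,1)$. Since $C$ determines $\lfloor w\rfloor_n$, the variables $P_\Delta,\Lambda_\Delta$ of that lemma are interchangeable with $P,\Lambda$ given $C$.

Facts 1 and 2, independence and (6) give its hypotheses:
$$h([A_{il}]_{\alpha+\rho}\mid\Lambda,C)\ge h([A_{il}]_{\alpha+\rho}\mid[S]_1,D_A)\ge a_{il}(\alpha)\rho-o(\Delta),$$
$$h([Z_{lj}]_{\zeta+\rho}\mid P,C)\ge h([Z_{lj}]_{\zeta+\rho}\mid O,D_Z)\ge z_{lj}(\zeta)\rho-o(\Delta).$$
Therefore $I(P;\Lambda\mid C)\ge\psi(a_{il}(\alpha),z_{lj}(\zeta))\Delta-o(\Delta)$.

For an upper bound, fact 1 and independence give
$$I([A]_1;\Lambda\mid C)\le I([A]_1;[S]_1\mid D_A)=0.$$
Fact 3 and the equality case of (6) then yield
$$I(P;\Lambda\mid C)\le h(P\mid C,[A]_1)\le h([Y_{ij}]_{\gamma+\Delta}\mid C,[A]_1)\le y_{ij}(\gamma)\Delta+o(\Delta).$$
Divide by $\Delta$ and let $\Delta\downarrow0$. ∎

## 4 A matrix form of Mann's theorem

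An *array on $[0,R)$* is a matrix whose entries are finite unions of intervals $[x,x')\subset[0,R)$. An array $\mathcal A$ is *$t$-dense* if its *surplus*
$$\sum_{i,l}|\mathcal A_{il}\cap[0,\rho)|-t\rho$$
is nonnegative for all $\rho\le R$. For an $m\times k$ array $\mathcal A$ and a $k\times q$ array $\mathcal Z$, put
$$\mathcal Y_{ij}=\bigcup_l(\mathcal A_{il}+\mathcal Z_{lj}),\qquad c_R(\mathcal A,\mathcal Z)=\sum_{i,j}|\mathcal Y_{ij}\cap[0,R)|.$$

**Theorem 4.1.** Let $0<t\le mk$ and $0<u\le kq$. Then (3) holds. If $\mathcal A$ is $t$-dense and $\mathcal Z$ is $u$-dense on $[0,R)$, then $c_R(\mathcal A,\mathcal Z)\ge f(t,u)R$.

### 4.1 Moving mass between rows

Call $\mathcal A$ *saturated* if $\alpha\in\mathcal A_{i'l}$ and $i<i'$ imply $[\alpha,R)\subset\mathcal A_{il}$.

**Lemma 4.2.** Let $\mathcal A$ be $t$-dense on $[0,R)$, and let $\mathcal Z$ be any array. There are finitely many lengths $R_\nu$ with sum $R$, and saturated $t$-dense arrays $\mathcal A^\nu$ on $[0,R_\nu)$, such that
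$$\sum_\nu c_{R_\nu}(\mathcal A^\nu,\mathcal Z)\le c_R(\mathcal A,\mathcal Z).$$

*Proof.* Given rows $i<i'$ and a shift $\Delta\ge0$, define an *exchange* as follows. In every column $l$, take each $\alpha\in\mathcal A_{i'l}$ with $\alpha+\Delta\in[0,R)\setminus\mathcal A_{il}$. Remove $\alpha$ from $\mathcal A_{i'l}$, and add $\alpha+\Delta$ to $\mathcal A_{il}$.

An exchange does not increase $c_R$. To see this, let $N_j$ be the set of $\gamma\in\mathcal Y_{i'j}$ with $\gamma+\Delta\in[0,R)\setminus\mathcal Y_{ij}$. Within $[0,R)$, the set $\mathcal Y_{ij}$ gains at most $N_j+\Delta$. The set $\mathcal Y_{i'j}$ loses all of $N_j$. Indeed, suppose that $\alpha$ survives in $\mathcal A_{i'l}$, that $\zeta\in\mathcal Z_{lj}$, and that $\alpha+\zeta+\Delta<R$. Then $\alpha+\Delta\in\mathcal A_{il}$, so $\alpha+\zeta+\Delta\in\mathcal Y_{ij}$.

A *jump* is a point of $(0,R)$ where the indicator of an entry changes. We count jumps separately for each entry and induct on their number $n$.

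Consider the $t$-dense arrays with at most $n$ jumps and cost at most $c_R(\mathcal A,\mathcal Z)$. Replace $\mathcal A$ by one of these that minimizes the potential $\sum_{i,l}i\,|\mathcal A_{il}|$. A minimizer exists: the endpoints converge along a subsequence, density passes to the limit, and a vanishing interval can only lower the limiting cost.

Suppose the surplus vanishes at a jump $\rho$. Cut the array there and translate the second part to the origin. Both parts are $t$-dense and have fewer jumps. Their costs sum to at most $c_R$, so induction applies.

Assume now that the surplus is positive at every jump. We show that $\mathcal A$ is saturated. An exchange with $\Delta=0$ replaces two entries by their union and intersection. It preserves the surplus and does not increase the number of jumps. By minimality, $\mathcal A_{i'l}\subset\mathcal A_{il}$ whenever $i<i'$.

Suppose that saturation fails for rows $i<i'$. Then, for some $l$, a maximal interval of $\mathcal A_{i'l}$ with right endpoint $x'$ lies in a maximal interval of $\mathcal A_{il}$ with right endpoint $x<R$. Let $\Delta_0$ be the least value of $x-x'$ among all such pairs in these two rows.

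For small $\eta>0$, perform the exchange with $\Delta=\Delta_0+\eta$. It replaces $x'$ by $x'-\eta$ and $x$ by $x+\eta$ for the pairs attaining $\Delta_0$, and changes nothing else. The number of jumps stays the same and the potential decreases.

The surplus changes by $O(\eta)$, and only within distance $\eta$ of the interval between the first and last jumps. It is bounded away from zero there, since it is linear between jumps and positive at each. The new array is thus $t$-dense, contradicting minimality. ∎

### 4.2 Integer-valued densities

We use Mann's theorem in its finite form [17; 14, Chapter I]. Let $U$ and $U'$ be sets of nonnegative integers that both contain $0$, and let $0<\kappa\le1$. If $|U\cap[1,n]|+|U'\cap[1,n]|\ge\kappa n$ for all $1\le n\le N$, then $|(U+U')\cap[1,N]|\ge\kappa N$.

**Lemma 4.3.** Let $x,w$ be integer-valued step functions on $[0,R)$, possibly taking negative values. Let $\beta,\sigma\in(0,1]$, and suppose that $\int_0^\rho x\ge\beta\rho$ and $\int_0^\rho w\ge\sigma\rho$ for all $\rho\le R$. Then the set of sums $\alpha+\zeta<R$ with $x(\alpha)+w(\zeta)\ge2$ has measure at least $\min\{1,\beta+\sigma\}R$.

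*Proof.* Let $X(\rho)=\int_0^\rho x$, and put
$$\bar X(\rho)=\min_{0\le\rho'\le R}\{X(\rho')+(\rho-\rho')_+\}.$$
This function is nondecreasing and $1$-Lipschitz, and $\beta\rho\le\bar X\le X$. The minimum is attained at $\rho'=\rho$, at a breakpoint of $X$, or at an endpoint. So $\bar X$ is piecewise linear with integer slopes, which must be $0$ or $1$.

Let $U$ be the union of the half-open intervals on which the slope is $1$. Define $W$, $\bar W$ and $U'$ in the same way from $w$. Both $U$ and $U'$ contain a right neighborhood of $0$. Hence, for any $\kappa<\min\{1,\beta+\sigma\}$ and large $L$, Mann's theorem applies to $\{n:n/L\in U\}$ and $\{n:n/L\in U'\}$. Letting $L\to\infty$ gives
$$|(U+U')\cap[0,R)|\ge\min\{1,\beta+\sigma\}R.$$

It remains to treat $\gamma=\alpha+\zeta<R$, with $\alpha$ and $\zeta$ interior to $U$ and $U'$. Take a minimizer $\rho'$ in the definition of $\bar X(\alpha-\varepsilon)$, for small $\varepsilon>0$. The slope there is $1$, so $\rho'\le\alpha-\varepsilon$ and
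$$X(\rho')=\bar X(\alpha)-(\alpha-\rho').$$
Choose $\rho''<\zeta$ similarly for $W$. Since $X(\gamma-\rho'')>\bar X(\alpha)$ and $W(\gamma-\rho')>\bar W(\zeta)$, we obtain
$$\int_{\rho'}^{\gamma-\rho''}\big(x(v)+w(\gamma-v)\big)\,dv>(\alpha-\rho')+(\zeta-\rho'').$$
The right side is the length of the interval of integration. The integrand is therefore at least $2$ somewhere. ∎

### 4.3 Proof of Theorem 4.1

Let $f^*$ be the right side of (3). A minimizing zero-one pair shows that $f\le F$. If $\chi=1$, replace the two ones that produce an entry $1$ of the product by $\beta$ and $\sigma$. In either case we get $f\le f^*$.

It suffices to prove $c_R\ge f^*R$. Indeed, take $R=1$, $\mathcal A_{il}=[0,a_{il})$ and $\mathcal Z_{lj}=[0,z_{lj})$, where $(a,z)$ attains (1). These arrays are dense and have cost $f$, so the inequality gives $f\ge f^*$.

Apply Lemma 4.2 to $\mathcal A$. On each resulting piece, apply it to the transpose of $\mathcal Z$. Restriction to an initial interval preserves both density and saturation. We may therefore assume that $\mathcal A$ and the transpose of $\mathcal Z$ are saturated.

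Let $n(\alpha)$ and $n'(\zeta)$ count the entries of $\mathcal A$ and $\mathcal Z$ that contain $\alpha$ and $\zeta$. Put $D(\gamma)=\{(i,j):\gamma\in\mathcal Y_{ij}\}$, so that $c_R=\int_0^R|D(\gamma)|\,d\gamma$. Fix $\alpha+\zeta=\gamma<R$, and define
$$\mu_l=\max\{i:\mathcal A_{il}\cap[0,\alpha]\ne\emptyset\},\qquad\lambda_l=\max\{j:\mathcal Z_{lj}\cap[0,\zeta]\ne\emptyset\},$$
with $\max\emptyset=0$. Density near $0$ gives $n(0)\ge t_0+1$ and $n'(0)\ge u_0+1$. Hence
$$e=\sum_l\mu_l-t_0-1\ge0,\qquad e'=\sum_l\lambda_l-u_0-1\ge0.$$

The set $D(\gamma)$ contains the rectangle $\{1,\dots,\mu_l\}\times\{1,\dots,\lambda_l\}$, except perhaps its corner $(\mu_l,\lambda_l)$. Indeed, let $i<\mu_l$ and $j\le\lambda_l$. Some $\zeta'\le\zeta$ lies in $\mathcal Z_{lj}$, and $\gamma-\zeta'\ge\alpha$ lies in $\mathcal A_{il}$ by saturation. The case $j<\lambda_l$ is symmetric.

Call $l$ *defective* if its rectangle is nonempty and its corner is outside $D(\gamma)$. In that case $\alpha\notin\mathcal A_{\mu_ll}$ or $\zeta\notin\mathcal Z_{l\lambda_l}$. So the number $N$ of defective indices satisfies
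$$
N\le e+e'+\big(t_0+u_0+2-n(\alpha)-n'(\zeta)\big).\tag{7}
$$

A defective rectangle fits inside $D(\gamma)$ once either $\mu_l$ or $\lambda_l$ is lowered by one. After such reductions, use the zero-one matrices $a_{il}=\mathbf 1\{i\le\mu_l\}$ and $z_{lj}=\mathbf 1\{j\le\lambda_l\}$.

- If $N\le e+e'$, we can repair every defective index and keep at least $t_0+1$ and $u_0+1$ ones. Thus $|D(\gamma)|\ge F$.
- If $N=e+e'+1$, we can repair all but one. The product is then supported on $D(\gamma)$ and one further position, where its entry is $1$. Thus $|D(\gamma)|\ge F-1$, and equality forces $\chi=1$.

For every $\gamma>0$, the mean of $n(\alpha)+n'(\gamma-\alpha)$ over $0\le\alpha\le\gamma$ is at least $t+u>t_0+u_0$. By (7), some $\alpha$ has $N\le e+e'+1$. Hence $|D(\gamma)|\ge F-\chi$.

Now apply Lemma 4.3 to $n-t_0$ and $n'-u_0$. On a set of $\gamma$ of measure at least $\min\{1,\beta+\sigma\}R$, some $\alpha$ has $N\le e+e'$, and there $|D(\gamma)|\ge F$. Integrating the two bounds gives $c_R\ge f^*R$. ∎

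### 4.4 Measurable densities

**Corollary 4.4.** Let $t,u>0$, and let $a_{il},z_{lj},y_{ij}:[0,R]\to[0,1]$ be measurable. Suppose that $\int_0^\rho\sum a_{il}\ge t\rho$ and $\int_0^\rho\sum z_{lj}\ge u\rho$ for all $\rho\le R$. Suppose also that
$$y_{ij}(\alpha+\zeta)\ge\psi(a_{il}(\alpha),z_{lj}(\zeta))$$
for all $i,l,j$ and almost every $(\alpha,\zeta)$ with $\alpha+\zeta<R$. Then $\int_0^R\sum y_{ij}\ge f(t,u)R$.

*Proof.* Fix positive $t'<t$ and $u'<u$, and then a small $\varepsilon>0$. Round $a$ and $z$ down to multiples of $\varepsilon$. Cut $[0,R)$ into $N$ equal cells and rescale each to unit length.

If $a$ equals a single matrix on all but measure $\varepsilon$ of cell $n$, call that matrix $a^n$. Otherwise put $a^n=0$. Since $a$ takes finitely many values, Lebesgue's density theorem shows that the second case occurs for $o(N)$ cells. Define $z^n$ likewise, and put
$$\mathcal A_{il}=\bigcup_n[n,n+a^n_{il}),\qquad\mathcal Z_{lj}=\bigcup_n[n,n+z^n_{lj}).$$

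We have $\sum|\mathcal A_{il}\cap[0,\rho)|\ge(t-2mk\varepsilon)\rho-o(N)$. The surplus for $t'$ therefore attains its minimum at a point $o(N)$, and the array is $t'$-dense from that point on. The same holds for $\mathcal Z$ and $u'$. Theorem 4.1, applied to the translated arrays, gives
$$c_N(\mathcal A,\mathcal Z)\ge f(t',u')(N-o(N)).$$

Let $w^n_{ij}$ be the maximum of $\psi(a^{n_1}_{il},z^{n_2}_{lj})$ over all $l$ and all $n_1+n_2\in\{n-1,n\}$. The set $\mathcal Y_{ij}$ meets cell $n$ only inside $[n,n+w^n_{ij})$.

Let $\gamma\in(n+2\varepsilon,n+1-2\varepsilon)$, and take such a pair $(n_1,n_2)$ with $a^{n_1},z^{n_2}\ne0$. The points $\alpha$ in cell $n_1$ with $\gamma-\alpha$ in cell $n_2$ have measure greater than $2\varepsilon$. On a part of positive measure, $a(\alpha)=a^{n_1}$ and $z(\gamma-\alpha)=z^{n_2}$. By Fubini, $y_{ij}(\gamma)\ge w^n_{ij}$ for almost every such $\gamma$.

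Thus $(N/R)\int_0^R\sum y_{ij}\ge(1-4\varepsilon)c_N$. Let $N\to\infty$, then $\varepsilon\to0$, and finally $t'\uparrow t$ and $u'\uparrow u$, using lower semicontinuity of $f$. ∎

## 5 From densities to projection bounds

Let $\mu_A$ be the conditional law of $Y$ given $A$. Let $Q_r(Y)$ be the dyadic cube of side $2^{-r}$ that contains $Y$.

**Theorem 5.1 (Information delivered by the rows).** Let $A$ and $S$ be independent and bounded, and let $s,t$ be as in Theorem 1.1. Suppose that almost surely
$$\liminf_n\imath(\lfloor A\rfloor_n)/n\ge t,\qquad\liminf_n\imath(\lfloor S\rfloor_n)/n\ge s.$$
Then almost surely
$$\liminf_r\frac{-\log\mu_A(Q_r(Y))}r\ge\Phi(s,t).$$

*Proof.* Fix a typical sample and an ultrafilter, and put $H=h([Y]_1\mid[A]_1)$. The pair $(O,[Z]_\tau)$ determines $[S]_\tau$. So independence and the chain rule give, for every $\tau\in[0,1]$,
$$
H=h([S]_\tau)-h([Z]_\tau\mid O)+h([Y]_1\mid[Y]_\tau,[A]_1,[Z]_\tau).\tag{8}
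$$
Taking $\tau=1$ shows that $H\ge s-kq$.

Suppose that $H<\kappa<\Ph(s,t)$ for some $\kappa$, and put $u=s-\kappa$. Since $\Phi(s,t)\le s$, we have $0<u\le kq$. The definition of $\Phi$ then gives $f(t,u)>\kappa$.

Choose $\tau$ to minimize $h([Z]_\rho\mid O)-u\rho$ over $\rho\in[0,1]$. Comparison with $\rho=0$ shows that the first two terms of (8) contribute at least $(s-u)\tau=\kappa\tau$. Comparison with larger $\rho$ gives $\int_\tau^{\tau+\rho}\sum z_{lj}\ge u\rho$. We also have $\int_0^\rho\sum a_{il}=h([A]_\rho)\ge t\rho$.

By Proposition 3.4, Corollary 4.4 applies on $[0,1-\tau]$ to the functions $a(\cdot)$, $z(\tau+\cdot)$ and $y(\tau+\cdot)$. With (5), it bounds the last term of (8) below by $f(t,u)(1-\tau)$. Hence $H\ge\kappa$, a contradiction. The ultrafilter was arbitrary, so
$$\liminf_r\imath(\lfloor Y\rfloor_r\mid\lfloor A\rfloor_r)/r\ge\Phi(s,t).$$

It remains to condition on the exact matrix $A$. Changing $A$ within its cube moves $Y$ by $O(2^{-r})$. By independence, $\mu_A(Q)$ is therefore at most the probability, given $\lfloor A\rfloor_r$, that $Y$ lies within $O(2^{-r})$ of the cube $Q$. These probabilities have a bounded sum over $Q$. Apply (4) to their normalization, with $\lambda=\sqrt r$, and use Borel–Cantelli. ∎

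*Proof of Theorem 1.1(a).* We may assume $s>0$. After a permutation of coordinates, every $V$ is the row space of a matrix $(I\mid A)$ with $|A_{il}|\le1$. These finitely many charts are bi-Lipschitz. In each, $\pi_V$ differs from $S\mapsto S^0+AZ$ by a linear isomorphism.

For $0<s'<s$, let $S$ have a compactly supported $s'$-Frostman law on $E$. Consider the matrices $A$ for which the conclusion of Theorem 5.1, with $s'$ in place of $s$, fails with positive probability over $S$. They form a Borel set. If it had positive $\mathcal H^t$ measure, it would carry a $t$-Frostman law [18, Theorem 8.8], contradicting Theorem 5.1.

For every other $A$, Billingsley's lemma [2, Section 1.4] gives $\dim\pi_VE\ge\Phi(s',t)$. Since $\Phi$ is continuous in $s$, it remains to let $s'\uparrow s$ along a sequence. ∎

*Proof of Theorem 1.1(b).* For $w\in[0,1]$, let $K_w\subset[0,1]$ consist of the numbers with a binary expansion that vanishes at all positions in $(wN!,N!]$, for every $N$. If $w>0$, at least $(w-o(1))n$ of the first $n$ digits are free. Choosing the free digits uniformly shows that a finite product of sets $K_w$ has dimension at least the sum of its subscripts. For $r=N!$, each point of $K_w$ is within $2^{-r}$ of the lattice $2^{-\lfloor wr\rfloor}\mathbb Z$.

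Take $u$ attaining $\Phi(s,t)$, and $(a,z)$ attaining $f(t,u)$. Since $f(t,u)\le\Phi(s,t)\le mq$, we can choose $y_{ij}\in[\max_l\psi(a_{il},z_{lj}),1]$ with sum $\Phi(s,t)$. Define $\mathcal V$ and $E$ by the conditions
$$A_{il}\in K_{a_{il}},\qquad Z_{lj}\in K_{z_{lj}},\qquad S^0_{ij}\in K_{y_{ij}}.$$
Then $\dim\mathcal V\ge t$ and $\dim E\ge u+\Phi(s,t)\ge s$.

For $r=N!$, the entry $S^0_{ij}+\sum_lA_{il}Z_{lj}$ lies within $O(2^{-r})$ of $2^{-\lfloor y_{ij}r\rfloor}\mathbb Z$. So $O(2^{\Phi(s,t)r})$ cubes of side $2^{-r}$ cover each image. ∎

## 6 From projection bounds to shadows and explicit formulas

### 6.1 Fresh rows

*Proof of Corollary 1.2.* When $t=mk$, every $a_{il}$ equals $1$. Each nonzero column of $z$ then costs $m$, so $f(mk,u)=m\lceil u/k\rceil$. Hence
$$\Phi(dp+\xi,mk)=\min_{j\in\{0,\dots,q\}}\max\{dp+\xi-kj,\ mj\}=mp+\min\{\xi,m\}.$$
For sharpness, let the first $p$ columns be arbitrary, let the next range over a compact set of dimension $\xi$, and let the rest vanish. ∎

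### 6.2 Shadows

*Proof of Theorem 1.3.* Put $q=n-d$. After permuting coordinates, a part of $\mathcal L$ with the same dimension consists of the row spaces of $(I_d\mid S)$, with $S$ in a Borel set $E\subset\mathbb R^{d\times q}$.

Multiplying on the left by $(I_m\mid A)$ shows that the shadow contains the row space of $(I_m\mid A\mid S^0+AZ)$. In this chart, Corollary 1.2 says that the fiber of the shadow over almost every $A\in\mathbb R^{m\times(d-m)}$ has dimension at least $mp+\min\{\xi,m\}$. The slicing inequality [18, Theorem 7.7] adds $m(d-m)$.

For sharpness, take the whole Grassmannian if $p=q$. Otherwise choose a compact $K\subset\mathbb R^d$ of dimension $\xi$. Let $\mathcal L$ consist of all $d$-subspaces of the hyperplanes
$$\{x\in\mathbb R^{d+p+1}:x_{d+p+1}=w\cdot(x_1,\dots,x_d)\},\qquad w\in K.$$
This family is a smooth image of $K\times\mathrm{Gr}(d+p,d)$, and it contains a bi-Lipschitz copy of $K\times[0,1]^{dp}$. Its dimension is therefore $dp+\xi$.

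Its shadow is a smooth image of $K\times\mathrm{Gr}(d+p,m)$ and lies in $\mathrm{Gr}(d+p+1,m)$. So the shadow has dimension at most $m(d+p-m)+\min\{\xi,m\}$. ∎

### 6.3 One column

**Corollary 6.1.** Let $q=1$ and $\max\{0,s-k\}<\kappa\le\min\{s,m\}$. Put $j=\lfloor s-\kappa\rfloor$ and $p=\lceil\kappa\rceil-1$. Then the quantity in (2) equals
$$mk-(j+1)(m-p)+(2\kappa-s+j-p)_+.$$

*Proof.* This is [4, Conjecture 1.5], and the lower bound is [4, Theorem 1.4]. For the upper bound, suppose that $\Phi(s,t)<\kappa$. Then there are $a,z$ with $\sum a_{il}\ge t$ and $\sum z_l>s-\kappa$, whose row costs $c_i=\max_l\psi(a_{il},z_l)$ sum to less than $\kappa$.

Let $L$ be the support of $z$, so that $|L|\ge j+1$. Define $g(1)=|L|$, and $g(c)=\sum_{l\in L}(c-z_l)_+$ for $0\le c<1$. Then $\sum_{l\in L}a_{il}\le g(c_i)$. The function $g$ is convex and nondecreasing, with $g(0)=0$. Hence $\sum_ig(c_i)\le p|L|+g(c)$ for some $0\le c<\kappa-p$. Moreover,
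$$g(c)\le\Big(\sum_{l\in L}(1-z_l)-(1-c)\Big)_+\le|L|-j-1+(2\kappa-s+j-p)_+.$$
Therefore $t\le mk-(m-p)|L|+g(c)$. Since $m-p\ge1$, this is at most the stated value. ∎

### 6.4 Large matrices

**Corollary 6.2.** Fix $x,y\in(0,1)$. As $m,k,q\to\infty$,
$$\frac{f(xmk,ykq)}{mq}\longrightarrow\min\left\{xy,\ \frac{(x+y-1)_+}{x},\ \frac{(x+y-1)_+}{y}\right\}.$$

*Proof.* By (3), we may replace $f$ by $F$. Bondy, Shen, Thomassé and Thomassen [3] proved that a tripartite graph with edge densities $x,y,w$ contains a triangle if $xy+w$, $yw+x$ and $wx+y$ all exceed $1$. Taking $w=1-F/(mq)$ gives the lower bound.

For the upper bound $xy$, fill a fraction $x$ of the rows of $a$ and a fraction $y$ of the columns of $z$. For $(x+y-1)_+/y$, fill a fraction $y$ of the rows of $z$. Then fill the complementary columns of $a$ and a fraction $(x+y-1)_+/y+o(1)$ of its rows. The remaining bound follows by transposition. ∎
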